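# SAMPLE-OPTIMAL RANKING AND SELECTION ON CONVEX–CONCAVE SCENARIO TREES OF ANY DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In large-scale ranking and selection, a budget linear in the number of alternatives suffices when each alternative is judged by one mean. We show that a linear budget also suffices when performance is a nested function of $k$ scenario means. The nesting may be any known tree of monotone, translation-equivariant operations, each convex or concave, in which every scenario appears once. Such operations include maxima, minima, expectations and conditional values-at-risk. For independent normal outputs with unknown variances summing to $V$, our two-sided greedy procedure has expected opportunity cost at most $42\sqrt{V/N}$ for every budget $N\ge 10k$, regardless of depth. With known variances and a best alternative that leads by $\delta$, a budget of order $k+(V+C\log(1/\alpha))/\delta^2$ gives correct selection with probability $1-\alpha$, where $C\le V$ is given by a recursion on the tree. For every max–min tree of bounded depth and $\alpha\le1/4$, this order is optimal apart from the additive $k$.

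## 1 INTRODUCTION

Ranking and selection (R&S) uses simulation to choose the best of finitely many alternatives. Fixed-precision procedures, beginning with Bechhofer (1954), guarantee a probability of correct selection (PCS). Fixed-budget procedures, such as that of Chen et al. (2000), receive a number of observations and are judged by their PCS, probability of good selection (PGS) or expected opportunity cost (EOC).

For large problems, the main question is how fast the budget must grow with the number $k$ of simulated systems. Estimating every mean accurately takes order $k\log k$ observations, but selection takes only order $k$. This property, called *sample optimality*, holds for knockout tournaments (Hong et al. 2022), greedy procedures (Li et al. 2025a) and a class of upper confidence bound procedures (Li et al. 2025b). Related bandit results are due to Even-Dar et al. (2006), Audibert and Bubeck (2009) and, for known unequal variances, Zhou and Tian (2022). Huang et al. (2025) added sample variances to the greedy rule in their enhanced upper confidence bound (EUCB) procedure. They asked how variance information should be used, and they left PGS and EOC guarantees open.

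All of these results judge an alternative by a single mean. The supply chain application that motivates Huang et al. (2025) suggests a harder problem. A design is limited by its weakest stage, a stage uses its best available firm, and a firm is assessed over several demand scenarios. A firm may also have a supply chain of its own. Performance is then a nested function of many means. The usual proof of sample optimality needs only the best alternative to avoid serious underestimation. That argument breaks down here, because the estimate of a minimum is too low as soon as one of its many terms is.

Nested selection has been studied as robust R&S at depth two (Fan et al. 2020; Wan et al. 2024) and as best-move identification in game trees (Teraoka et al. 2014; Kaufmann and Koolen 2017). Li et al. (2026) give a fixed-budget guarantee at depth two. The game-tree bounds adapt to individual gaps, which ours do not. When all gaps are of order $\delta$, however, their finite-sample guarantees require order $(k/\delta^2)\log k$ observations. Self-play methods solve the harder task of learning a full equilibrium, with logarithmic factors and in general a factor for depth (Bai et al. 2022; Fiegel et al. 2023). For noisy Boolean inputs, linear bounds are known for a single OR (Feige et al. 1994) and for formulas of bounded depth (Newman 2009). To our knowledge, no linear bound independent of depth was known, even for max–min trees with equal known variances.

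We prove such a bound for trees of monotone, translation-equivariant operations that are each convex or concave. Our *two-sided greedy* (TSG) procedure acts greedily at convex nodes while exploring at concave nodes, and also does the reverse. Variances determine how it explores. With $V$ the sum of the scenario variances, the results are as follows.

- For independent normal outputs with unknown variances and $N\ge10k$, the EOC is $O(\sqrt{V/N})$. A budget $O((k+V/\delta^2)\log(1/\alpha))$ gives PGS at least $1-\alpha$ at tolerance $\delta$, for $\alpha\le 1/4$. The constants are universal. With known variances, the EOC bound does not need normality.
- For known variances and a lead of at least $\delta$, the PCS guarantee for normal outputs needs only $O(k+(V+C\log(1/\alpha))/\delta^2)$ observations. On a regular alternating max–min tree of even depth with unit variances, $V=k$ and $C=\sqrt k$.
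- On every max–min tree of depth $D$ with normal outputs, this PCS guarantee requires order $(7^{-D}V+C\log(1/\alpha))/\delta^2$ observations from any procedure, for $\alpha\le1/4$.

Two earlier ideas enter the construction. Exploring in proportion to subtree size is used in extensive-form games (Farina et al. 2020; Bai et al. 2022; Fiegel et al. 2023). Analyzing greedy sampling through each running average separately is the approach of Li et al. (2025a). We connect them by a pathwise inequality that bounds the accumulated error of the whole tree by a weighted average of one-scenario quantities.

Section 2 states the problem and the procedure. Section 3 proves the guarantees, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 PROBLEM STATEMENT

There are $k$ scenarios. Scenario $i$ produces independent and identically distributed (i.i.d.) observations with unknown mean $\mu_i\in\mathbb R$, and different scenarios are independent. The scenarios are the leaves of a known finite rooted tree. For $z\in\mathbb R^k$, define the values of a leaf $i$ and an internal node $v$ by

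$$f_i(z)=z_i,\qquad f_v(z)=g_v\big((f_u(z))_{u\text{ a child of }v}\big).$$

**Assumption 1.** *Each $g_v$ is a known real-valued function that is nondecreasing in every argument and satisfies $g_v(s+c\mathbf 1)=g_v(s)+c$ for $c\in\mathbb R$. Each $g_v$ is convex or concave. The root has at least two children, and its function is the maximum.*

We label each internal node as convex or concave accordingly, with either label allowed for an affine function. Assumption 1 covers maxima, minima, weighted averages, upper and lower conditional values-at-risk, entropic risk, and worst-case expectations over ambiguity sets. A *max–min tree* uses only maxima and minima. The depth $D$ is the largest number of edges from the root to a leaf.

The children of the root are the *alternatives*. Write $F(z)=\max_j f_j(z)$ for the root value and $J(z)$ for the first alternative attaining it. A procedure takes at most $N$ observations and selects an alternative $\hat\jmath$. Its criteria are

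$$\mathrm{EOC}=\mathbb E[F(\mu)-f_{\hat\jmath}(\mu)],\qquad \mathrm{PGS}_\delta=\Pr\{F(\mu)-f_{\hat\jmath}(\mu)<\delta\},\qquad \mathrm{PCS}=\Pr\{\hat\jmath=J(\mu)\}.$$

We say that $\mu$ has *gap* $\delta$ if the best alternative exceeds every other by at least $\delta$. In that case $\mathrm{PCS}=\mathrm{PGS}_\delta$. Ordinary R&S is the case $D=1$.

**Definition 1.** A procedure is **sample optimal** on a sequence of problems if $\liminf_{k\to\infty}\mathrm{PCS}>0$ with $N=ck$ for some constant $c$.

The direct extension of EUCB is not sample optimal. That extension takes a fixed number $n_0\ge2$ of observations per scenario and propagates the indices $\bar X_i+S_i/\sqrt{n_i}$ up the tree. It repeatedly samples the scenario that determines the root index, and finally selects using the sample means. Let the first alternative be the minimum of $k-1$ scenarios with law $\mathcal N(1,1)$, and let the second be one $\mathcal N(0,1)$ scenario. The smallest initial index in the first alternative tends to $-\infty$ as $k\to\infty$, while the running average of the second is almost surely bounded below. With probability tending to one, the first alternative is never sampled again and is not selected.

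To define our procedure, fix at each internal node a measurable choice $p_v(z)$ of a subgradient of $g_v$ at the children's values, or a supergradient if the node is concave. Monotonicity makes $p_v(z)$ nonnegative, and translation equivariance makes its entries sum to one. At a maximum or minimum, use the unit vector of the first optimal child.

Given positive weights $w_1,\dots,w_k$, let $W_v$ be the total weight of the leaves below $v$, and let $W=\sum_iw_i$. With products over the edges $v\to u$ on the path from the root to leaf $i$, define

$$x_i(z)=\prod_{v\text{ convex}}p_{v,u}(z),\quad y_i(z)=\prod_{v\text{ concave}}p_{v,u}(z),\quad a_i=\prod_{v\text{ concave}}\frac{W_u}{W_v},\quad b_i=\prod_{v\text{ convex}}\frac{W_u}{W_v}.$$

When the vector of sample means is $z$, scenario $i$ is sampled at rate

$$r_i(z)=\frac14\left[x_i(z)a_i+b_iy_i(z)+\frac{x_i(z)w_i}{\sum_lx_l(z)w_l}+\frac{y_i(z)w_i}{\sum_ly_l(z)w_l}\right].\tag{1}$$

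The first term is greedy at convex nodes and corrects overestimation. The second is greedy at concave nodes and corrects underestimation. The last two improve the dependence on the confidence level.

**Algorithm 1** Two-sided greedy (TSG) procedure

**Require:** the tree, the budget $N$, and either a first-stage size $n_0\ge4$ or fixed positive weights with $n_0=0$. It is required that $T=(N-k(n_0+1))/2>0$.

**Stage 1.** If $n_0\ge4$, take $n_0$ observations from each scenario and let $w_i$ be their unbiased sample variance. These observations are not used again.

**Stage 2.** Take $\ell_i=\lceil Tw_i/W\rceil$ new observations from each scenario $i$. Let $m$ be the vector of their sample means. Set the clock $t=0$ and all credits $q_i=0$.

**Stage 3.** While $t<T$:

1. Compute $r=r(m)$ and $\Delta=\min\{T-t,\ \min_{i:r_i>0}(1-q_i)/r_i\}$.
2. Increase $t$ by $\Delta$ and every $q_i$ by $r_i\Delta$.
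3. For each $i$ with $q_i=1$, take one observation, update $m_i$ and reset $q_i=0$.

**Output.** Let $m(t)$ be the vector in use at clock time $t$, and let $\pi_j$ be the fraction of $[0,T]$ during which $J(m(t))=j$. If some $\pi_j>1/2$, select that alternative. Otherwise draw $\hat\jmath$ from $\pi$. Estimate $F(\mu)$ by the smallest median $\hat F$ of $F(m(t))$ over $t\in[0,T]$.

Lemma 2 below shows that the rates sum to one. Stages 2 and 3 therefore use at most $T+k$ and $T$ observations, so the budget is respected. An iteration needs one value and one subgradient or supergradient at each node. Neither $\delta$ nor a confidence level is an input.

## 3 ANALYSIS OF THE TWO-SIDED GREEDY PROCEDURE

We treat estimated and fixed weights together. Throughout, $\sigma_i>0$ and $V=\sum_i\sigma_i^2$.

**Assumption 2.** *One of the following holds.*

*(E) The weights are estimated with $n_0\ge4$, and scenario $i$ is normal with unknown variance $\sigma_i^2$. Put $\nu=n_0-1$ and $M=V\nu/(\nu-2)$.*

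*(F) The weights are fixed, and scenario $i$ has any distribution with variance at most $\sigma_i^2$. Put $\lambda=\max_i\sigma_i^2/w_i$ and $M=\lambda W$.*

In case (F), the weights $w_i=\sigma_i^2$ give $M=V$. Equal weights need no knowledge of the variances and give $M=k\max_i\sigma_i^2$. We call the outputs *sub-Gaussian* if $\mathbb Ee^{\theta(X_i-\mu_i)}\le e^{\theta^2\sigma_i^2/2}$ for all $i$ and $\theta$. This holds in case (E).

Define $C_v^+$ and $C_v^-$ recursively, with both equal to $w_i$ at leaf $i$:

$$\begin{array}{lll}v\text{ convex:}&C_v^+=\max_uC_u^+,&C_v^-=\sum_uC_u^-,\\[2pt] v\text{ concave:}&C_v^+=\sum_uC_u^+,&C_v^-=\max_uC_u^-.\end{array}$$

Let $C(w)\le W$ be the larger of the two root values, and let $C=C(\sigma_1^2,\dots,\sigma_k^2)$. In a max–min tree, $C$ is the largest total variance of the scenarios that remain reachable after all maximizing choices, or all minimizing choices, are fixed.

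### 3.1 A Pathwise Bound

**Lemma 1.** *For all $z,z'\in\mathbb R^k$, the numbers $x_i(z)y_i(z')$ form a probability vector, and*

$$F(z)-f_{J(z)}(z')\le\sum_ix_i(z)y_i(z')(z_i-z_i').$$

*Proof.* Descend from the root, using probabilities $\tilde p_v=p_v(z)$ at convex nodes and $\tilde p_v=p_v(z')$ at concave nodes. The descent ends at $i$ with probability $x_i(z)y_i(z')$. At either type of node, the defining inequality of a subgradient or supergradient gives

$$f_v(z)-f_v(z')\le\sum_u\tilde p_{v,u}\big(f_u(z)-f_u(z')\big).$$

The first step of the descent goes to $J(z)$, where $f_{J(z)}(z)=F(z)$. Iterate the inequality from that node to the leaves. ∎

**Lemma 2.** *For every $z$:*

*(a) $\sum_ix_i(z)a_i=\sum_ib_iy_i(z)=1$, and $a_ib_i=w_i/W$.*

*(b) Both $\sum_ix_i(z)w_i$ and $\sum_iy_i(z)w_i$ lie in $(0,C(w)]$.*

*(c) With the other weights fixed, $a_iW$ and $b_iW$ are nondecreasing in $w_i$.*

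*Proof.* Each sum in (a) is the total probability of a random descent, and the product $a_ib_i$ telescopes.

The sums in (b) are positive by (a). The first is computed from the leaves by averaging at convex nodes and adding at concave nodes, so it is at most the root value of $C^+$. The second is likewise at most that of $C^-$.

For (c), each factor $W_u/W_v$ on the path to $i$ equals $(w_i+s)/(w_i+s+s')$, where $s,s'\ge0$ do not depend on $w_i$. This ratio and $W$ are nondecreasing in $w_i$. ∎

The factorization in (a) is a tree form of the splitting of antiblocking sets in Csiszár et al. (1990). Related products of sampling probabilities appear in certificate games (Chakraborty et al. 2023).

Define the underestimation and overestimation at time $t$ by

$$U_t=F(\mu)-F(m(t)),\qquad O_t=F(m(t))-f_{J(m(t))}(\mu).$$

The opportunity cost of the current leader is $U_t+O_t$, and

$$|F(m(t))-F(\mu)|\le\max\{U_t,O_t\}.\tag{2}$$

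Regard the observations available after Stage 1 as an infinite sequence for each scenario. These sequences are independent of the weights. Let $e_i(n)$ be the mean of the first $n$ terms minus $\mu_i$. For $\varepsilon>0$, set

$$G_i^\pm(\varepsilon,\ell)=\sum_{n\ge\ell}\big(\pm e_i(n)-\varepsilon\big)_+.$$

This is the total area by which a running average crosses a fixed boundary. Write $x_i^*=x_i(\mu)$ and $y_i^*=y_i(\mu)$, which are not random.

**Lemma 3.** *On every sample path and for every $\varepsilon>0$,*

$$\int_0^T(U_t-\varepsilon)_+\,dt\le4\sum_i\frac{x_i^*\min\{a_iW,C(w)\}}{w_i}\,G_i^-(\varepsilon,\ell_i),\tag{3}$$

$$\int_0^T(O_t-\varepsilon)_+\,dt\le4\sum_i\frac{y_i^*\min\{b_iW,C(w)\}}{w_i}\,G_i^+(\varepsilon,\ell_i).\tag{4}$$

*Proof.* The sample size behind $m_i(t)$ is $n_i(t)=\ell_i+\lfloor\int_0^tr_i(m(s))\,ds\rfloor$. At most one unit of credit accrues at each sample size. Hence, for every nonnegative sequence $\phi$,

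$$\int_0^Tr_i(m(t))\,\phi(n_i(t))\,dt\le\sum_{n\ge\ell_i}\phi(n).\tag{5}$$

Apply Lemma 1 with $(z,z')=(\mu,m(t))$ and use $F(m(t))\ge f_{J(\mu)}(m(t))$. Since the coefficients sum to one,

$$(U_t-\varepsilon)_+\le\sum_ix_i^*\,y_i(m(t))\,\big(-e_i(n_i(t))-\varepsilon\big)_+.$$

The second and fourth terms of (1), together with Lemma 2, give

$$y_i(m(t))\le4r_i(m(t))\min\{a_iW,C(w)\}/w_i.$$

Integrating and applying (5) proves (3). For (4), take $(z,z')=(m(t),\mu)$ in Lemma 1 and bound $x_i(m(t))$ by the first and third terms of (1). ∎

Depth has now disappeared from the problem, because $\sum_ix_i^*a_i=\sum_iy_i^*b_i=1$.

### 3.2 Boundary Areas and Sample Variances

We use two classical facts about a random walk $R_n$ with $R_0=0$ and i.i.d. increments of mean $-\varepsilon<0$ and variance at most $\sigma^2$. Spitzer (1956) gives $\mathbb E\sup_nR_n=\sum_{n\ge1}n^{-1}\mathbb E(R_n)_+$. Kingman (1962) gives $\mathbb E\sup_nR_n\le\sigma^2/(2\varepsilon)$.

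**Lemma 4.** *Let $G$ be either $G_i^+$ or $G_i^-$, let $\sigma=\sigma_i$, and fix $\ell\ge1$. Then*

$$\mathbb EG(\varepsilon,\ell)\le\sigma^2/(2\varepsilon).\tag{6}$$

*For sub-Gaussian outputs and $0\le\theta\le1/12$, we also have*

$$\mathbb EG(\varepsilon,\ell)\le\frac{5\sigma^2}{\varepsilon}e^{-\ell\varepsilon^2/(4\sigma^2)},\qquad \mathbb E\exp\left(\frac{\theta\varepsilon G(\varepsilon,\ell)}{\sigma^2}\right)\le e^{12\theta}.\tag{7}$$

*Proof.* For (6), apply the two facts to $R_n=n(\pm e_i(n)-\varepsilon)$.

For (7), rescale so that $\sigma=1$. The sub-Gaussian tail bound gives $\Pr\{\sqrt n(\pm e_i(n)-\varepsilon)>s\}\le e^{-n\varepsilon^2/2-s^2/2}$ for $s\ge0$. Integrating, for every integer $p\ge1$,

$$\mathbb E(\pm e_i(n)-\varepsilon)_+^p\le(2/n)^{p/2}\,\Gamma(p/2+1)\,e^{-n\varepsilon^2/2}.$$

We also have $\sum_{n\ge1}n^{-1/2}e^{-\beta n}\le\sqrt{\pi/\beta}$ for $\beta>0$. Take $p=1$ and use $e^{-n\varepsilon^2/2}\le e^{-\ell\varepsilon^2/4}e^{-n\varepsilon^2/4}$ for $n\ge\ell$. This gives the first bound with constant $\sqrt2\pi<5$.

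For general $p$, Minkowski's inequality and $\beta=\varepsilon^2/(2p)$ give

$$\mathbb E(\varepsilon G)^p\le(4\pi p)^{p/2}\,\Gamma(p/2+1)\le(4\pi e)^{p/2}p!\le6^pp!.$$

Here we used $p^p\le e^pp!$ and $\Gamma(p/2+1)^2\le p!$. Thus $\mathbb Ee^{\theta\varepsilon G}\le(1-6\theta)^{-1}\le e^{12\theta}$. ∎

With estimated weights, $a_i$ and $b_i$ are products of many random ratios. The next lemma shows that their errors do not compound.

**Lemma 5.** *In case (E), let $Q\sim\chi^2_\nu$ and let $\psi:(0,\infty)\to[0,\infty)$ be nonincreasing. Then*

$$\mathbb E\sum_ix_i^*a_iW\,\psi(w_i/\sigma_i^2)\le V\,\mathbb E\psi(Q/\nu),$$

*and the same holds with $y_i^*b_i$ in place of $x_i^*a_i$. Moreover, $\Pr\{W>2V\}\le(2/e)^{\nu/2}$.*

*Proof.* Condition on all weights except $w_i$. By Lemma 2(c), $a_iW$ is nondecreasing in $w_i$, while $\psi(w_i/\sigma_i^2)$ is nonincreasing. Chebyshev's association inequality and independence of the weights give

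$$\mathbb E[a_iW\psi(w_i/\sigma_i^2)]\le\mathbb E[a_iW]\;\mathbb E\psi(Q/\nu).$$

Multiply by $x_i^*$ and sum, using $\sum_ix_i^*a_i=1$ and $\mathbb EW=V$. The argument for $y_i^*b_i$ is identical.

Finally, $\nu W/V$ is a convex combination of $\chi^2_\nu$ variables. Convexity gives $\mathbb Ee^{\nu W/(4V)}\le\mathbb Ee^{Q/4}=2^{\nu/2}$, and Markov's inequality gives the last claim. ∎

Direct integration of the chi-squared density gives, for $s\ge0$,

$$\mathbb E\left[\frac\nu Qe^{-sQ/\nu}\right]=\frac{\nu}{\nu-2}\left(1+\frac{2s}\nu\right)^{-(\nu-2)/2}.\tag{8}$$

### 3.3 Sample Optimality

From now on, $\delta>0$, $0<\alpha\le1/4$ and $L=\log(2/\alpha)>2$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For every tree and every $\mu\in\mathbb R^k$, the TSG procedure satisfies*

$$\mathrm{EOC}\le12\sqrt{M/T},\qquad \mathbb E|\hat F-F(\mu)|\le12\sqrt{M/T}.\tag{9}$$

*Suppose also that the outputs are sub-Gaussian and, in case (E), that $\nu\ge7L$. Then $\mathrm{PGS}_\delta\ge1-\alpha$ whenever $T\ge400ML/\delta^2$.*

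*Proof.* Put $\rho_i=\sigma_i^2/w_i$. We have $\mathbb E\sum_ix_i^*a_iW\rho_i\le M$. In case (F) this follows from Lemma 2(a). In case (E) it follows from Lemma 5 and (8) with $s=0$. Conditioning on the weights and applying (3) and (6) yields

$$\frac1T\,\mathbb E\int_0^T(U_t)_+\,dt\le\varepsilon+\frac{2M}{\varepsilon T}.$$

At $\varepsilon=\sqrt{2M/T}$, the right side is $2\sqrt{2M/T}$. By (4), the same bound holds for $O_t$.

Given the observations, alternative $j$ is selected with probability at most $2\pi_j$. The EOC is therefore at most twice the expected time average of $U_t+O_t$, which is at most $8\sqrt{2M/T}\le12\sqrt{M/T}$. Since $\hat F$ is a median, $|\hat F-F(\mu)|$ is at most twice the time average of $|F(m(t))-F(\mu)|$. Together with (2), this proves (9).

For the PGS, let $\varepsilon=\delta/4$ and let $B=\{t\in[0,T]:\max(U_t,O_t)\ge2\varepsilon\}$. Its length satisfies

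$$|B|\le\frac1\varepsilon\int_0^T\big[(U_t-\varepsilon)_++(O_t-\varepsilon)_+\big]dt.\tag{10}$$

Outside $B$, the leader's opportunity cost is less than $\delta$. Given the observations, the probability of a bad selection is thus at most $2|B|/T$. Since $\ell_i/\sigma_i^2\ge T/(W\rho_i)$, Lemma 3 and (7) give

$$\Pr\{\text{bad selection}\mid w\}\le\frac{40}{T\varepsilon^2}\sum_i(x_i^*a_i+y_i^*b_i)\,W\rho_i\exp\left(-\frac{T\varepsilon^2}{4W\rho_i}\right).\tag{11}$$

By hypothesis, $T\varepsilon^2\ge25ML$. In case (F), $W\rho_i\le M$, so (11) is at most $(3.2/L)e^{-6L}\le\alpha$.

In case (E), put $s=T\varepsilon^2/(8V)\ge3L$. On $\{W\le2V\}$, the exponential in (11) is at most $e^{-s/\rho_i}$. Lemma 5 with $\psi(q)=e^{-sq}/q$, followed by (8), gives

$$1-\mathrm{PGS}_\delta\le\left(\frac2e\right)^{\nu/2}+\frac{10}{s}\,\frac{\nu}{\nu-2}\left(1+\frac{2s}{\nu}\right)^{-(\nu-2)/2}.$$

The first term is at most $e^{-L}$ because $\nu\ge7L$. For the second, $(1+2s/\nu)^{\nu/2}$ increases in both $s$ and $\nu$, and $(\nu-2)/\nu\ge6/7$. That term is therefore at most $2(13/7)^{-3L}\le e^{-L}$. The sum is at most $2e^{-L}=\alpha$. ∎

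**Corollary 1.** *Suppose that Assumption 1 holds and the outputs are normal with unknown variances. Let $N\ge10k$ and $n_0=\lfloor N/(2k)\rfloor-1$. Then*

$$\mathrm{EOC}\le42\sqrt{V/N},$$

*and $\mathrm{PGS}_\delta\ge1-\alpha$ whenever $N\ge(17k+1900V/\delta^2)L$.*

*Proof.* We have $n_0\ge4$, $M\le3V$ and $T\ge N/4$, so (9) gives the first claim. Under the second budget condition, $\nu\ge8.5L-3\ge7L$. Hence $M\le7V/6$ and $T\ge475VL/\delta^2\ge400ML/\delta^2$. ∎

In particular, TSG is sample optimal on every sequence of such problems with a fixed gap and bounded *average* variance $V/k$. The depth and the largest variance may both diverge. It is also consistent: its PCS tends to one whenever $N/k\to\infty$.

### 3.4 The Cost of High Confidence

In Corollary 1, the factor $L$ multiplies the total variance. For correct selection and for estimation, it need only multiply $C$.

**Theorem 2.** *Suppose that Assumptions 1 and 2(F) hold, the outputs are sub-Gaussian, and*

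$$T\ge3072\,\lambda\,\big(W+C(w)L\big)/\delta^2.$$

*Then $\Pr\{|\hat F-F(\mu)|<\delta/2\}\ge1-\alpha$. If $\mu$ has gap $\delta$, then also $\mathrm{PCS}\ge1-\alpha$.*

*Proof.* Let $\varepsilon=\delta/4$ and define

$$Z_i=\varepsilon G_i^-(\varepsilon,\ell_i)/\sigma_i^2,\qquad \gamma_i=x_i^*\min\{a_iW,C(w)\}\,\sigma_i^2/w_i.$$

The $Z_i$ are independent. The $\gamma_i$ are constants with $\sum_i\gamma_i\le\lambda W$ and $\max_i\gamma_i\le\lambda C(w)$. By (7),

$$\mathbb E\exp\left(\frac{\sum_i\gamma_iZ_i}{12\lambda C(w)}\right)\le e^{W/C(w)}.$$

With probability at least $1-e^{-L}$, therefore, $\sum_i\gamma_iZ_i<12\lambda(W+C(w)L)$. On that event, (3) gives

$$\frac1\varepsilon\int_0^T(U_t-\varepsilon)_+\,dt\le\frac4{\varepsilon^2}\sum_i\gamma_iZ_i<\frac T4.$$

The same argument applies to $O_t$. By (10), $|B|<T/2$ with probability at least $1-\alpha$.

Outside $B$, (2) gives $|F(m(t))-F(\mu)|<\delta/2$. When this holds for more than half of the time, it also holds for the median. If $\mu$ has gap $\delta$, the leader outside $B$ is $J(\mu)$. Then $\pi_{J(\mu)}>1/2$, and the best alternative is selected. ∎

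Theorem 2 has a consequence for noisy computation. Suppose that each query of a bit is flipped independently with a fixed probability below $1/2$. With equal weights, the theorem evaluates every read-once AND–OR formula on $k$ bits, of any depth, with error probability at most $\alpha$ using $O(k+C(\mathbf 1)\log(1/\alpha))$ queries.

## 4 LOWER BOUNDS

We now fix a max–min tree with normal outputs of known variances, and any procedure with budget $N$. Let $P_z$ be the law of its full record, including its selection, when the mean vector is $z$. Let $N_i$ be its number of observations from scenario $i$.

For a coordinate with $z_i\in\{0,2\delta\}$, let $z^i$ be $z$ with that coordinate switched to the other value. The chain rule for relative entropy (see Kaufmann et al. 2016) gives

$$\mathrm{KL}(P_z\,\|\,P_{z^i})=2\delta^2\,\mathbb E_z[N_i]/\sigma_i^2.\tag{12}$$

Write $h^2(z,z')=1-\int\sqrt{dP_z\,dP_{z'}}$ and $H_i(z)=h^2(z,z^i)$. The Hellinger distance $h$ satisfies the triangle inequality and $2h^2\le\mathrm{KL}$.

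The next lemma and the second half of the proof of Theorem 3 adapt arguments from communication complexity to sequential sampling with unequal variances (Bar-Yossef et al. 2004; Jayram et al. 2009; Leonardos and Saks 2010).

**Lemma 6.** *If $z_i,z_j\in\{0,2\delta\}$, then $H_j(z^i)+H_i(z^j)\ge\big(H_i(z)+H_j(z)\big)/7$.*

*Proof.* For $i=j$, use $H_i(z^i)=H_i(z)$. Now let $i\ne j$. The density of the record is a factor independent of $z$, multiplied by one likelihood factor for each scenario. Apply the arithmetic–geometric mean inequality to the two versions of scenario $j$'s factor inside $\int\sqrt{dP_{z^i}\,dP_{z^j}}$. This gives

$$h^2(z^i,z^j)\ge\tfrac12\big(H_i(z)+H_i(z^j)\big).$$

Put $A=H_j(z^i)+H_i(z^j)$. Averaging the last inequality with its version for $i$ and $j$ interchanged gives $h^2(z^i,z^j)\ge(A+H_i(z)+H_j(z))/4$. The triangle inequality through $(z^i)^j$ gives $h^2(z^i,z^j)\le2A$. Combining the two proves the claim. ∎

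**Theorem 3.** *Consider a max–min tree of depth $D$ with at least two alternatives and normal outputs. If a procedure has $\mathrm{PCS}\ge1-\alpha\ge3/4$ for every mean vector with gap $\delta$, then*

$$N\ge\frac{\max\{7^{-D}V,\ CL\}}{16\,\delta^2}.$$

*Proof.* In each construction we choose a reference alternative and give all its scenarios mean $\delta$. The rest of the tree, called the *remaining tree*, has means in $\{0,2\delta\}$. Call a vector *low* if all remaining alternatives have value $0$, and *high* if exactly one has value $2\delta$. Both kinds have gap $\delta$. The reference is selected with probability at least $1-\alpha$ under a low vector and at most $\alpha$ under a high vector. By data processing, a low vector and a high vector satisfy, in either order,

$$\mathrm{KL}\ge(1-2\alpha)\log\frac{1-\alpha}{\alpha}\ge\frac L4,\qquad h^2\ge1-2\sqrt{\alpha(1-\alpha)}\ge\frac18.\tag{13}$$

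*The term $CL$.* Use the weights $w_i=\sigma_i^2$. First suppose that $C$ is the root value of $C^-$, and take as reference an alternative with the smallest $C^-$. In the remaining tree, keep every child of a maximum and one child with the largest $C^-$ at each minimum. The set $S$ of leaves reached from the root has total variance at least $C/2$. Give these leaves mean $0$ and the other remaining leaves mean $2\delta$. The resulting $z$ is low, and $z^i$ is high for every $i\in S$.

If $C$ is the root value of $C^+$, take as reference an alternative with the smallest $C^+$. Keep every child of a minimum and one child with the largest $C^+$ at each maximum. Now $S$ has total variance $C$. Give its leaves mean $2\delta$ and the other remaining leaves mean $0$. Then $z$ is high, and $z^i$ is low for every $i\in S$.

In both cases, (12) and (13) give $\mathbb E_zN_i\ge\sigma_i^2L/(8\delta^2)$ for $i\in S$. Summing gives $N\ge CL/(16\delta^2)$.

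*The term $7^{-D}V$.* Take as reference an alternative with the smallest total variance. In the remaining tree, let $V_v$ be the total variance below $v$. Its root value $V'$ is at least $V/2$.

Independently at each internal node $v$, mark one child, choosing $u$ with probability $V_u/V_v$. Label the root $0$. A marked child inherits its parent's label. An unmarked child receives its parent's *default label*, which is $0$ at a maximum and $2\delta$ at a minimum. Let $z$ be the vector given by the leaf labels. Every node's value under $z$ equals its label.

Let $\iota(v)$ be the leaf reached by following marks from $v$. Independently of the marks, draw a path $v_0,\dots,v_D$ from the root with the same transition probabilities, staying at a leaf once one is reached. Put

$$\eta_d=\mathbb E\,H_{\iota(v_d)}(z).$$

The vector $z$ is low, and switching $\iota(v_0)$ makes it high. Thus $\eta_0\ge1/8$ by (13).

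We claim that $\eta_{d+1}\ge\eta_d/7$. Condition on $v_d=v$ and on all marks except the one chosen at $v$. If $v$ is a leaf, the two conditional expectations agree. Otherwise, let $u$ be its marked child, and put $i=\iota(u)=\iota(v)$ and $j=\iota(v_{d+1})$. Conditionally, $i$ and $j$ are i.i.d.

Let $\bar z$ be obtained by giving every child of $v$ the default label and propagating labels below them, with all other leaves unchanged. The conditioning determines both $\bar z$ and the label of $v$. If $v$ has its own default label, then $z=\bar z$, and the conditional expectations again agree. Otherwise $z=\bar z^{\,i}$. Symmetry and Lemma 6 then give, conditionally,

$$\mathbb EH_j(z)=\tfrac12\,\mathbb E\big[H_j(\bar z^{\,i})+H_i(\bar z^{\,j})\big]\ge\tfrac17\,\mathbb EH_i(\bar z)=\tfrac17\,\mathbb EH_i(z).$$

This proves the claim.

The leaf $v_D$ is independent of $z$ and equals $i$ with probability $\sigma_i^2/V'$. Summing over the leaves of the remaining tree and using (12),

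$$\frac{7^{-D}}8\le\eta_D\le\mathbb E\sum_i\frac{\sigma_i^2}{V'}\cdot\frac{\delta^2\,\mathbb E_zN_i}{\sigma_i^2}\le\frac{2\delta^2N}{V}.$$

Rearranging completes the proof. ∎

**Corollary 2.** *For a max–min tree with normal outputs of known variances, let $N^*$ be the least budget that permits $\mathrm{PCS}\ge1-\alpha\ge3/4$ for all means with gap $\delta$. Then*

$$\frac{7^{-D}V+CL}{32\,\delta^2}\le N^*\le k+1+\frac{6144\,(V+CL)}{\delta^2}.$$

*Moreover, every procedure with budget $N$ has $\sup_\mu\mathrm{EOC}\ge\frac1{16}\sqrt{7^{-D}V/N}$.*

*Proof.* Combine Theorem 3 with Theorem 2 for $w_i=\sigma_i^2$. If the EOC is at most $\epsilon>0$ for all $\mu$, Markov's inequality gives $\mathrm{PCS}\ge3/4$ at gap $4\epsilon$. Theorem 3 then gives $N\ge7^{-D}V/(256\epsilon^2)$. ∎

When $\delta^2\le V/k$, Corollary 2 determines $N^*$ up to constants for every max–min tree of bounded depth. It does so with universal constants at any depth once $CL\ge V$. For example, robust R&S with $m$ alternatives, $s$ scenarios per alternative and common variance $\sigma^2\ge\delta^2$ has

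$$N^*\asymp\frac{\sigma^2}{\delta^2}\Big(ms+(m+s)\log\frac1\alpha\Big).$$

Neither the convex-or-concave condition nor the tree structure can simply be dropped from Theorem 1. The median is monotone and translation equivariant, but computing the majority of $k$ noisy bits requires order $k\log k$ queries (Feige et al. 1994; see Gu et al. 2025 for sharp bounds). So (9) fails in case (F) if median nodes are allowed. It also fails if branches may share scenarios, because a median is a maximum of minima over overlapping subsets.

## 5 CONCLUSION

Sample optimality extends from single means to every tree of monotone, translation-equivariant operations that are each convex or concave. The constants do not depend on depth. Variance information determines how exploration is divided among subtrees, and it lets the budget scale with the total variance. For normal outputs, estimating the variances costs the first-stage observations and a factor $(n_0-1)/(n_0-3)$ on $V$ in the EOC bound.

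These guarantees concern TSG, and they do not settle the EOC behavior of EUCB itself. The constants have not been optimized, and no numerical experiments are reported. The procedure selects the decision at the root and estimates its value; it does not certify every later decision.

Two questions remain. One is the exact budget for an individual deep tree at moderate confidence. It may be sublinear, since randomized evaluation of a balanced Boolean tree without noise can skip most leaves (Saks and Wigderson 1986). The other is whether the procedure can adapt to individual gaps while keeping its worst-case guarantee.
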